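# Quadratic Weighted Automata: A Short Proof of ℓ₁ Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic spectral algorithm of Bailly (2011) estimates a distribution on strings whose square root is a rational series. We give a short proof of its $\ell_1$ convergence theorem. The target and the estimate are given by the same formula, which inverts one matrix of formal series, and a Neumann series compares the two on all strings at once. The proof shows that $O(\epsilon^{-2}\log(1/\delta))$ examples suffice, with an explicit constant. This removes a factor $\log^4(1/\epsilon)$ and two hypotheses from the sharper of the original bounds.

**Keywords:** grammatical inference, weighted automata, spectral learning.

## 1. Introduction

We consider the problem of estimating a distribution $p$ on $\Sigma^*$ from $N$ independent strings, when $q=\sqrt p$ is computed by a weighted automaton. Bailly (2011) applies the spectral method to the square roots of the empirical frequencies, and squares the resulting series. His main result is a sample size that guarantees an $\ell_1$ error of at most $\epsilon$ over all of $\Sigma^*$. In its general form (his Proposition 17), the exponent of $1/\epsilon$ depends on the alphabet and on the target. When $q>0$ and $q^2$ has maximal rank, the dependence improves to $\epsilon^{-2}\log^4(1/\epsilon)$ (his Proposition 18, whose proof is sketched).

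The original argument controls, in turn, the singular vectors, the parameters, their Kronecker squares and a spectral radius. It then bounds the error on each string through a joint spectral radius, and treats short and long strings separately. The sharper bound adapts the induction on length of Hsu et al. (2009). Later analyses of spectral learning also propagate errors in the parameters. They give bounds for a fixed or bounded length (see Fanizza et al. (2023) and the account in Balle et al. (2017)), or in a bisimulation metric (Balle et al. (2017)).

We replace these steps with one identity, equation (5) below, which expresses the error as a sum of three products of series. A submultiplicative norm then bounds each product. The only matrix perturbation result needed is Weyl's inequality.

The ingredients have known origins. Combining the empirical singular vectors with the exact matrices is an idea of Hsu et al. (2009). Writing a rational series as a matrix inverse is classical (Berstel and Reutenauer (2011)). Norms that add up the $\ell_2$ norms of homogeneous parts occur in the work of Haagerup (1979) and Popescu (2006). The geometric decay in Lemma 2 is known in several forms (Denis et al. (2006), Bailly (2011), Jury et al. (2021)), and Proposition 3 rests on an inequality of Okamoto (1958). We include proofs of both. Errors in $\ell_2$ between weighted automata were studied, for approximate minimization, by Balle et al. (2019).

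Section 2 introduces the norm, and section 3 rewrites the algorithm. Section 4 bounds the sampling error, section 5 gives the matching formula for the target, and section 6 proves the theorem. Section 7, which the main proof does not use, treats the choice of the rank. We conclude in section 8.

## 2. Preliminaries

### 2.1. Tools

Let $\Sigma$ be a finite alphabet. For a matrix or a vector, $\|\cdot\|$ is the Euclidean operator norm. It is at most the Frobenius norm $\|\cdot\|_F$. Weyl's inequality states that the $i$-th singular values of two matrices $Y,Y'$ of the same size differ by at most $\|Y-Y'\|$ (Stewart and Sun (1990)).

A *series* $F=\sum_{w\in\Sigma^*}F(w)\,w$ has real matrices of a fixed size as coefficients. Series are multiplied by concatenation:
$$(FG)(w)=\sum_{uv=w}F(u)G(v).$$
The one exception is that $r^2$ denotes the pointwise square of a scalar series $r$. We identify a matrix with a constant series, write $1$ for the identity, and extend the norm to series by
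$$|F|_n=\Big(\sum_{|w|=n}\|F(w)\|^2\Big)^{1/2},\qquad \|F\|=\sum_{n\ge0}|F|_n .$$
For a scalar series, $\|r\|_{\ell_2}\le\|r\|$.

**Lemma 1** *One has $\|FG\|\le\|F\|\,\|G\|$. If $E$ is square and $\|E\|\le1/2$, then $1-E$ is invertible and $\|(1-E)^{-1}\|\le2$.*

**Proof** If $F$ is supported on $\Sigma^i$ and $G$ on $\Sigma^j$, the inequality holds because a string of $\Sigma^{i+j}$ has exactly one factorization in $\Sigma^i\Sigma^j$. The general case follows by summing over $i$ and $j$. The series of finite norm form a complete space, being an $\ell_1$ sum of finite-dimensional spaces. Hence $\sum_{k\ge0}E^k$ converges to an inverse of $1-E$, of norm at most $2$. ■

### 2.2. Linear representation of the target

Throughout, $p$ is a distribution on $\Sigma^*$ and $q=\sqrt p$ is rational of rank $d$. Thus $q(w)=I^TA_wT$, where $I,T\in\mathbb R^d$ and $A_{x_1\dots x_n}=A_{x_1}\cdots A_{x_n}$ is a product of $d\times d$ matrices.

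Fix finite sets of strings $U$ and $V$, and let $m=\max(|U|,|V|)$. Define a row series, a column series and a matrix series by
$$g(w)=(q(wv))_{v\in V},\qquad h(w)=(q(uw))_{u\in U},\qquad H(w)=(q(uwv))_{u\in U,\,v\in V}.$$
Their constant terms are denoted $q_V$, $q_U$ and $X$, and we put $X_x=H(x)$ for $x\in\Sigma$. As in Bailly (2011), we assume that the Hankel matrix $X$ has rank $d$. Its $d$-th singular value is denoted $\lambda$.

Let $P$ have rows $I^TA_u$ for $u\in U$, and let $Q$ have columns $A_vT$ for $v\in V$. With $A^*=\sum_wA_w\,w=(1-\sum_xA_x\,x)^{-1}$, one has
$$q=I^TA^*T,\qquad g=I^TA^*Q,\qquad h=PA^*T,\qquad H=PA^*Q. \tag{1}$$

Our constants involve one further quantity, which depends only on the distribution of lengths:
$$\tau=\sum_{n\ge0}\sqrt{p(\Sigma^{\ge n})}\ \ge 1 .$$

**Lemma 2** *One has $\|g\|\le\tau$, $\|h\|\le\tau$, $\|H\|\le\tau\sqrt m$ and $\lambda\le\tau<\infty$.*

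**Proof** For a fixed string $u$, the strings $uwv$ with $(w,v)\in\Sigma^n\times V$ are distinct and have length at least $n$. Hence $|g|_n^2\le p(\Sigma^{\ge n})$ and $|H|_n^2\le m\,p(\Sigma^{\ge n})$. The case of $h$ is symmetric. The rows of $X$ are the coefficients $g(u)$, $u\in U$, so $\lambda\le\|X\|_F\le\|g\|\le\tau$.

Since $X=PQ$ has rank $d$, the matrix $P$ has a left inverse and $Q$ has a right inverse. By (1), $|A^*|_n=O(|H|_n)$, which tends to $0$. As $|A^*|_{n+k}\le|A^*|_n|A^*|_k$, the decay is geometric. The same then holds for $p(\Sigma^n)=|q|_n^2$, so $\tau$ is finite. ■

## 3. Algorithm Principle

Let $S$ be a sample of $N$ independent strings drawn from $p$, let $p_S$ be its empirical distribution, and let $q_S=\sqrt{p_S}$. Replacing $q$ with $q_S$ defines $q_{S,V}$, $q_{S,U}$, $X_S$ and $X_{S,x}$.

Take any singular value decomposition of $X_S$. Let the rows of $L$ be the first $d$ left singular vectors, and let the columns of $R$ be the corresponding right singular vectors. Then $\|L\|=\|R\|=1$, and $B_S=LX_SR$ is the diagonal matrix of the $d$ largest singular values. Put $\alpha_S=q_{S,V}R$ and $\beta_S=Lq_{S,U}$.

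Algorithm 1 of Bailly (2011) is defined when $B_S$ is invertible. It returns the automaton with initial row $\alpha_S$, transition matrices $M_x=B_S^{-1}LX_{S,x}R$ and terminal column $B_S^{-1}\beta_S$. This automaton computes $r_S=\alpha_S(1-\sum_xM_x\,x)^{-1}B_S^{-1}\beta_S$, that is,
$$r_S=\alpha_SK_S^{-1}\beta_S,\qquad\text{where}\quad K_S=L\Big(X_S-\sum_xX_{S,x}\,x\Big)R. \tag{2}$$
The estimate of $p$ is $r_S^2$.

## 4. Concentration Inequality

The algorithm reads $q_S$ only on $U\cup V\cup UV\cup U\Sigma V$, a set of at most $4|\Sigma|m^2$ strings. Let $\Delta$ be the maximum of $|q_S-q|$ on this set.

**Proposition 3** *For every $t>0$, $\ \Pr(\Delta>t)\le8|\Sigma|m^2e^{-Nt^2}$.*

**Proof** Fix a string $w$, and let $b=q(w)$ and $a=b\pm t$. By the union bound, it suffices to show that $q_S(w)$ falls strictly beyond $a$, on the side away from $b$, with probability at most $e^{-Nt^2}$. This probability is zero if $b=0$ or $a\le0$. Otherwise, the binomial variable $Z=Np_S(w)$ satisfies
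$$\mathbb E\,(a/b)^Z=(1+b(a-b))^N\le e^{Nb(a-b)}.$$
On the event considered, $(a/b)^Z\ge(a/b)^{Na^2}\ge e^{Na(a-b)}$, because $\log(a/b)\ge1-b/a$. Markov's inequality gives the bound $e^{-N(a-b)^2}$. ■

## 5. Consistency

We keep the empirical matrices $L$ and $R$, and apply them to the exact data:
$$\alpha=q_VR,\qquad\beta=Lq_U,\qquad B=LXR,\qquad K=L\Big(X-\sum_xX_x\,x\Big)R.$$
Formula (2) then returns the target itself.

**Proposition 4** *If $B$ is invertible, then so is $K$, and*
$$\alpha K^{-1}\beta=q,\qquad \alpha K^{-1}=gRB^{-1},\qquad K^{-1}\beta=B^{-1}Lh,\qquad K^{-1}=B^{-1}LHRB^{-1}.$$

**Proof** Since $B=(LP)(QR)$, both $d\times d$ factors are invertible, with $(QR)^{-1}=B^{-1}LP$ and $(LP)^{-1}=QRB^{-1}$. By (1),
$$\alpha=I^T(QR),\qquad\beta=(LP)T,\qquad K=(LP)\Big(1-\sum_xA_x\,x\Big)(QR).$$
Thus $K^{-1}=(QR)^{-1}A^*(LP)^{-1}$, and the four formulas follow from the four identities (1). ■

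## 6. Convergence

### 6.1. Convergence of the series

Let $\eta=2m\sqrt{|\Sigma|}\,\Delta$. Each of the matrices $X-X_S$ and $X_x-X_{S,x}$ has norm at most $m\Delta$, so $\|K-K_S\|\le(1+\sqrt{|\Sigma|})\,m\Delta$. The vectors $\alpha-\alpha_S$ and $\beta-\beta_S$ have norm at most $\sqrt m\,\Delta$. Therefore
$$\|X-X_S\|,\quad\|K-K_S\|,\quad\|\alpha-\alpha_S\|,\quad\|\beta-\beta_S\|\ \le\ \eta. \tag{3}$$

**Proposition 5** *If $\eta\le\lambda^2/(8\tau\sqrt m)$, then $B_S$ is invertible and $\|r_S-q\|\le18\,\tau^2\eta/\lambda^2$.*

**Proof** Since $\lambda\le\tau$, one has $\eta\le\lambda/8$. By Weyl's inequality, the least singular value of $B_S$ is at least $\lambda-\eta$, and hence that of $B$ is at least $\lambda-2\eta$. Both matrices are therefore invertible, and $\|B^{-1}\|\le2/\lambda$.

Put $\varphi=\alpha K^{-1}$, $\psi=K^{-1}\beta$ and $\psi_S=K_S^{-1}\beta_S$. Proposition 4 and Lemma 2 give
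$$\|\varphi\|,\ \|\psi\|\le\frac{2\tau}\lambda,\qquad \eta\,\|K^{-1}\|\le\frac{4\eta\tau\sqrt m}{\lambda^2}\le\frac12. \tag{4}$$
Write $K_S=K(1-E)$ with $E=K^{-1}(K-K_S)$. Then $\|E\|\le1/2$, and Lemma 1 gives
$$\|\psi_S\|=\big\|(1-E)^{-1}\big(\psi+K^{-1}(\beta_S-\beta)\big)\big\|\le2\|\psi\|+1 .$$

Now $r_S=\alpha_S\psi_S$ and $q=\varphi\beta$. Since $\varphi K=\alpha$ and $K_S\psi_S=\beta_S$,
$$r_S-q=(\alpha_S-\alpha)\,\psi_S+\varphi\,(K-K_S)\,\psi_S+\varphi\,(\beta_S-\beta). \tag{5}$$
Taking norms, and using (3), (4) and $\lambda\le\tau$, we obtain
$$\|r_S-q\|\le\eta\,(1+\|\varphi\|)(1+\|\psi_S\|)\le2\eta\Big(1+\frac{2\tau}\lambda\Big)^2\le\frac{18\,\tau^2\eta}{\lambda^2}.\qquad ■$$

### 6.2. ℓ₁ Convergence

**Theorem 6** *Let $p$ be a distribution such that $q=\sqrt p$ is rational of rank $d$, and let $U,V$ be such that $X$ has rank $d$. Let $0<\epsilon\le1$ and $0<\delta<1$. If*
$$N\ \ge\ 108^2\,\frac{|\Sigma|\,\tau^4m^3}{\lambda^4\epsilon^2}\,\log\frac{8|\Sigma|m^2}{\delta},$$
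*then, with probability at least $1-\delta$, the output of the algorithm is defined and*
$$\sum_{w\in\Sigma^*}|r_S(w)^2-p(w)|<\epsilon .$$

**Proof** Apply Proposition 3 with $t=\epsilon\lambda^2/(108\,\tau^2m^{3/2}\sqrt{|\Sigma|})$. With probability at least $1-\delta$, one has $\eta\le\epsilon\lambda^2/(54\,\tau^2\sqrt m)$. Proposition 5 then applies and gives $\|r_S-q\|_{\ell_2}\le\epsilon/3$. Since $\|q\|_{\ell_2}=1$, the Cauchy–Schwarz inequality yields
$$\sum_w|r_S(w)^2-q(w)^2|\le\|r_S-q\|_{\ell_2}\,\|r_S+q\|_{\ell_2}\le\frac\epsilon3\Big(2+\frac\epsilon3\Big)<\epsilon.\qquad ■$$

On the same event, the total mass of $r_S^2$ differs from $1$ by less than $\epsilon$. The series can therefore be normalized, and the resulting distribution is within $2\epsilon$ of $p$ in $\ell_1$.

### 6.3. Comparison with the original bounds

Propositions 17 and 18 of Bailly (2011) state that, once $q$, $U$ and $V$ are fixed, there is a constant $C$ such that the conclusion of Theorem 6 holds for
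$$N>C\,f(\epsilon)\,\frac{m^4d^2\log(1/\delta)}{\lambda^2}. \tag{6}$$
The two choices of $f$ are, respectively,
$$f(\epsilon)=\epsilon^{-2-2\log|\Sigma|/|\log\rho|}\,\frac{\log(1/\epsilon)}{|\log\rho|}\qquad\text{and}\qquad f(\epsilon)=\frac{\log^4(1/\epsilon)}{\epsilon^2}.$$
In the first, $\rho<1$ is a decay rate of the target, and we read the printed $\log\rho$, which is negative, as its absolute value. The second also assumes that $q>0$ and that $q^2$ has rank at least $d(d+1)/2$. Both thresholds vanish as $\epsilon$ or $\delta$ tends to $1$, so these parameters must stay away from $1$. We take $\epsilon,\delta\le1/2$. Any other bound below $1$ only changes the constants.

In this range, $\log(8|\Sigma|m^2/\delta)$ is at most $m\log(1/\delta)$ times a constant depending on $|\Sigma|$. By Theorem 6, it is enough that
$$N\ge C_0\,\frac{m^4\log(1/\delta)}{\lambda^4\epsilon^2},$$
where $C_0$ depends only on $\tau$ and $|\Sigma|$. In both cases $\epsilon^2f(\epsilon)$ is bounded below by a positive constant. **Both propositions follow, with $C$ proportional to $C_0/\lambda^2$, and the extra hypotheses of the second are not needed.**

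The dependence of $C$ on $U$ and $V$ cannot be avoided, even under those hypotheses. To see this, take $\Sigma=\{a,b\}$ and
$$I=c\begin{pmatrix}1\\1\end{pmatrix},\quad A_a=\begin{pmatrix}1/2&0\\0&1/4\end{pmatrix},\quad A_b=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\quad T=\begin{pmatrix}1\\1\end{pmatrix}.$$
Here $0<q(w)\le2c\,2^{-|w|}$, so $c>0$ can be chosen to make $q^2$ a distribution. The ranks of $q$ and $q^2$ are $2$ and $3$, as their values on the strings $a^n$ show. For $U=\{a^k,a^{2k}b\}$, $V=\{a^{2k},ba^k\}$ and $z=2^{-k}$, one computes
$$X=cz^3\begin{pmatrix}1&1\\0&1/4\end{pmatrix}+O(z^6),\qquad X_b=cz^2\begin{pmatrix}0&1/4\\0&0\end{pmatrix}+O(z^4).$$
Thus $\lambda$ has order $z^3$. If $C$ did not depend on $k$, condition (6) would allow $N=O(z^{-6})$ for fixed $\epsilon$ and $\delta$. With probability $1-O(z^2)$, such a sample misses all the strings that correspond to the zero entries displayed in $X$ and $X_b$. Then $X_S$ is upper triangular and $X_{S,b}$ is strictly upper triangular. If the output is defined, $M_b=R^TX_S^{-1}X_{S,b}R$ has square zero. The error is then at least $p(bb)=c^2/4$, whatever $k$ is.

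## 7. Rank Estimation

Theorem 6, like the original propositions, takes $d$ as given. Theorems 11 and 12 of Bailly (2011) find $d$ by thresholding singular values. For completeness, we derive them with the same threshold.

This section uses Theorem I.3 of Agrawal (2020): if $\hat\pi$ is the empirical distribution of $N$ independent draws from a distribution $\pi$ on $k$ points, then
$$\mathbb E\,e^{\theta N\,\mathrm{KL}(\hat\pi\|\pi)}\le(1-\theta)^{-(k-1)}\qquad(0\le\theta<1).$$

**Proposition 7** *Let $d'$ be the number of singular values of $X_S$ greater than $\mu=(m+\sqrt{m\log(1/\delta)})/\sqrt N$. With probability at least $1-\delta$, one has $d'\le d$, with equality if $N>4(m+\sqrt{m\log(1/\delta)})^2/\lambda^2$.*

**Proof** Fix $u\in U$, and merge all strings outside $uV$ into one point. The standard inequality $\sum_i(\sqrt{\hat\pi_i}-\sqrt{\pi_i})^2\le\mathrm{KL}(\hat\pi\|\pi)$ shows that $Y_u=N\sum_{v\in V}(q_S(uv)-q(uv))^2$ satisfies
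$$\mathbb E\,e^{\theta Y_u}\le(1-\theta)^{-m}\le e^{m\theta/(1-\theta)}.$$
The variable $Y=N\|X-X_S\|_F^2/m$ is at most the average of the $Y_u$, so it obeys the same bound by convexity. With $\ell=\log(1/\delta)$ and $\theta=\sqrt\ell/(\sqrt m+\sqrt\ell)$, Markov's inequality gives $\Pr\big(Y>(\sqrt m+\sqrt\ell)^2\big)\le\delta$.

Outside this event, $\|X-X_S\|\le\mu$. Weyl's inequality then gives $d'\le d$, with equality when $\mu<\lambda/2$. This is the stated condition on $N$. ■

## 8. Conclusion and Further Work

The $\ell_1$ convergence of the quadratic spectral algorithm follows from a binomial tail bound, a Neumann series and the Cauchy–Schwarz inequality. Since all lengths are handled together, the rate is $N^{-1/2}$ for every target with a rational square root and every choice of $U,V$ for which $X$ has rank $d$.

We have not optimized the dependence on $m$, $|\Sigma|$ and $\tau$. It would also be of interest to extend identity (5) to targets whose square root is only close to a series of rank $d$.

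## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66, 2020. arXiv:1904.02291.

R. Bailly. Quadratic weighted automata: spectral algorithm and likelihood maximization. In *Asian Conference on Machine Learning*, PMLR 20, pages 147–163, 2011.

B. Balle, P. Gourdeau, and P. Panangaden. Bisimulation metrics for weighted automata. In *ICALP*, 2017. arXiv:1702.08017.

B. Balle, P. Panangaden, and D. Precup. Singular value automata and approximate minimization. *Mathematical Structures in Computer Science*, 29, 2019. arXiv:1711.05994.

J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

F. Denis, Y. Esposito, and A. Habrard. Learning rational stochastic languages. In *COLT*, pages 274–288, 2006.

M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé, and A. Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516, 2023.

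U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Inventiones Mathematicae*, 50, 1979.

D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. In *COLT*, 2009. arXiv:0811.4413.

M. T. Jury, R. T. W. Martin, and E. Shamovich. Non-commutative rational functions in the full Fock space. *Transactions of the American Mathematical Society*, 374, 2021. arXiv:2010.06585.

M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10, 1958.

G. Popescu. Free holomorphic functions on the unit ball of $B(\mathcal H)^n$. *Journal of Functional Analysis*, 241, 2006.

G. W. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.
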